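# Sharp Concentration for the Noisy Averaging Population Protocol

Claude

*Autonomous unpublished manuscript*

## Abstract

In the noisy averaging protocol, $n$ agents meet in uniformly random pairs, one pair per round, and each partner averages its value with a noisy copy of the other's value. Let $\bar\phi(t)$ be the sum of squared distances to the running average, and let $\sigma^2$ be the variance of the noise. Mallmann-Trenn, Maus and Pajak proved that $\bar\phi(t)$ drops to $O(\sigma^2n\ln(1/\delta))$ with probability $1-\delta$, provided $n$ is large in terms of $\delta$.

We show that for every fixed nondegenerate zero-mean noise with exponential decay, all large $n$ and all $\delta\le1/e$, after $O(n\ln((n+\bar\phi(0))/\delta))$ rounds,
$$\bar\phi(t)=\frac{\sigma^2n}{2}\pm O\Big(\sqrt{n\ln(1/\delta)}+\beta^2\ln^2(1/\delta)\Big)$$
with probability $1-\delta$. Here $\beta=O(1)$ is an explicit function of the quantiles of the noise; for Gaussian noise, $\beta^2=\Theta(1/\ln n)$. The error term is tight for each such noise, in that an upward deviation of this order has probability at least $\delta^{O(1)}$.

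For noise with only finite variance, we prove a cutoff with a window of $O(n)$ rounds whenever $\omega(n)\le\bar\phi(0)\le\exp(n^{1/5})$. With a finite fourth moment we prove a central limit theorem. For sub-Gaussian noise we also prove the tail bound for individual agents conjectured by the same authors, up to an additive term that vanishes as $t\to\infty$.

## 1 Introduction

Suppose that $n$ agents each hold a real number and want to learn the average. In every round a random pair exchanges values over a channel that adds independent zero-mean noise to each message. Each of the two agents then moves to the midpoint between its own value and the value it received. The agents keep no other state.

Write $X_a^{(t)}$ for the value of agent $a$ after $t$ rounds and $\varnothing^{(t)}$ for the average of these values. The usual measures of quality are
$$\bar\phi(t)=\sum_a\big(X_a^{(t)}-\varnothing^{(t)}\big)^2,\qquad TSS(t)=\sum_a\big(X_a^{(t)}-\varnothing^{(0)}\big)^2 .$$

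Put $\phi_0=\bar\phi(0)$. The main theorem of Mallmann-Trenn, Maus and Pajak [14] concerns noise with exponential decay, or more generally noise that is "smooth" in their sense. For fixed $\delta$, large $n$ and $t=\Omega(n\ln(\phi_0/(\delta\sigma^2n)))$, it gives $\bar\phi(t)=O(\sigma^2n\ln(1/\delta))$ with probability $1-\delta$. It also shows that $\bar\phi(t)=\Omega(\sigma^2n)$ with constant probability for $t\ge n$, and that the expected potential is still large after $o(n\ln(\phi_0/(\sigma^2n)))$ rounds.

We strengthen this theorem as follows.

1. For noise with exponential decay, the factor $\ln(1/\delta)$ becomes an additive error around $\sigma^2n/2$. We determine this error for every such distribution, with no relation required between $n$ and $\delta$. (Theorem 1.1)
2. Finite variance suffices for convergence to $(1+o(1))\sigma^2n/2$. If $\omega(n)\le\phi_0\le\exp(n^{1/5})$, convergence takes $n\ln(\phi_0/(\sigma^2n))\pm O(n)$ rounds, in probability and from every initial configuration. With a finite fourth moment, the eventual fluctuations are Gaussian with an explicit variance. (Theorem 1.2)
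3. For sub-Gaussian noise, the distance of an agent from the running average has exponential tails once the initial values are forgotten, as conjectured in [14]. (Theorem 1.4)

All our results are for the sequential model with real values.

### 1.1 Motivation and Related Work

The protocol is a model for sensors, insects and small robots whose memory and communication are both poor; see [14] for these applications. In such a system one wants to know how much disagreement to expect and how often it is exceeded. At failure probability $1/n$, a bound of the form $\sigma^2n\ln(1/\delta)$ allows the squared distance per agent to grow like $\ln n$. Under exponential decay we show that it is $\sigma^2/2+o(1)$.

**Consensus with noise.** Mean-square errors of noisy linear consensus are computed in [18] for fixed weights and in [17] for random weights. In our model, the expected potential follows directly from the one-step identity of [14]. Gąsieniec, Kuszner, Spirakis and Stachowiak [11] recently modified the protocol by letting agents decrease their step sizes. They obtain almost sure consensus and mean-square rates for fixed $n$. For the unmodified protocol we know of no tail bound stronger than that of [14].

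**Averaging without noise.** The expected potential decays geometrically [1, 7]. Chatterjee, Diaconis, Sly and Zhang [8] prove cutoff in $\ell_1$ on the complete graph and note that the rescaled potential is a martingale. Our lower bound on the convergence time shows that this martingale stays away from zero for a long time.

**Load balancing.** Our analysis of linear statistics builds on this area. Sauerwald and Sun [15] control accumulated rounding errors by a quadratic potential run backwards in time. Berenbrink et al. [4] study averaging with continual load arrivals, and [3] uses linear statistics to exclude large sets of overloaded nodes. Closest to our Proposition 3.2 is a result of Kraizberg [13, Proposition 3.2]. For bounded arrivals on regular graphs, he bounds the moment generating function at test vectors of small $\ell_1$ norm by a one-step inequality for a quadratic form. We use the same scheme, but need a one-step inequality for much larger test vectors.

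**Kinetic models.** Noiseless averaging is a case of the inelastic Maxwell model, where moments of order between two and three are known to scale with the energy [2]. This suggests the exponent $5/2$ in the proof of Lemma 3.8. That proof also adapts the moment argument for martingales in branching random walks [6]. Energy fluctuations in a differently driven Maxwell model are studied in [9].

### 1.2 Formal Results

Throughout, the noise $N$ has a fixed distribution with mean zero and variance $0<\sigma^2<\infty$. It has *exponential decay* if $\mathbb E e^{|N|/\kappa}\le2$ for some $\kappa\ge1$. For $\delta\in(0,1/e]$ put $L=\ln(1/\delta)$ and
$$q(u)=\inf\{x\ge0:\mathbb P[|N|>x]\le e^{-u}\},\qquad \beta=\sup_{\ln n\le u\le4\ln(n/\delta)}\frac{q(u)}u,\qquad \Delta=\sqrt{nL}+\beta^2L^2 .$$

**Theorem 1.1 (Convergence to the Running Average).** *Suppose the noise has exponential decay. There are constants $C,n_0$, depending only on its distribution, such that the following hold for all $n\ge n_0$, all initial values and all $\delta\in(0,1/e]$.*

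*(i) For every $t\ge0$, with probability at least $1-\delta$,*
$$\Big|\bar\phi(t)-\frac{\sigma^2n}2\Big|\le C\Delta+Ce^{-t/n}\Big(n+\frac{\phi_0}\delta\Big).$$

*(ii) For every $t\ge Cn\ln((n+\phi_0)/\delta)$, with probability at least $\delta^C$,*
$$\bar\phi(t)\ge\frac{\sigma^2n}2+\Delta .$$

For common distributions, $\Delta$ has the following order.

| Noise | Order of $\Delta$ |
|---|---|
| Bounded | $\sqrt{nL}+L^2/\ln^2n$ |
| Gaussian | $\sqrt{nL}+L^2/\ln n$ |
| Centered Poisson | $\sqrt{nL}+L^2/(\ln\ln n)^2$ |
| Laplace or two-sided geometric | $\sqrt{nL}+L^2$ |

In each row, replacing $\delta$ by a fixed power of $\delta$ changes $\Delta$ by a constant factor. So for these distributions, for $\delta$ below a constant and $t$ as in (ii), the $(1-\delta)$-quantile of $\bar\phi(t)$ is $\sigma^2n/2+\Theta(\Delta)$. For Gaussian noise this quantile is $O(n)$ exactly when $L=O(\sqrt{n\ln n})$. It is $\omega(nL)$ when $L=\omega(n\ln n)$, so the bound of [14] does need $n$ to be large in terms of $\delta$.

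The next theorem drops the assumption of exponential decay. Smooth noise in the sense of [14] has a finite fourth moment, so all three parts apply to it.

**Theorem 1.2 (Cutoff and Fluctuations).** *Let the noise have finite variance. Let $n\to\infty$, with arbitrary initial values depending on $n$, and put $t^*=n\ln(1+\phi_0/(\sigma^2n))$.*

*(i) If $t=t^*+\omega(n)$, then $\bar\phi(t)/n\to\sigma^2/2$ in probability.*

*(ii) If $t=t^*-\omega(n)$ and $0\le t\le n^{6/5}$, then $\bar\phi(t)/n\to\infty$ in probability.*

*(iii) If $\mathbb EN^4<\infty$ and $t=t^*+\frac12n\ln n+\omega(n)$, then*
$$\frac{\bar\phi(t)-\sigma^2n/2}{\sqrt n}\ \xrightarrow{d}\ \mathcal N\Big(0,\frac{43\sigma^4+9\,\mathbb EN^4}{112}\Big).$$

For Gaussian noise the limiting variance is $5\sigma^4/8$. The condition $t\le n^{6/5}$ in (ii) is automatic when $\phi_0\le\exp(n^{1/5})$. Some such condition is necessary: if $n$ is a power of two, noiseless averaging reaches exact consensus within a random finite time that does not depend on the initial values (see [8]).

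**Corollary 1.3 (Distance to the Initial Average).** *Under the assumptions of Theorem 1.2(i), suppose that $t/n^2\to\tau\in[0,\infty)$. Then $TSS(t)/n$ converges in distribution to $\frac{\sigma^2}2(1+\tau g^2)$, where $g$ is standard normal.*

**The distribution of the distances.** Based on simulations, [14, Section 5.1] conjectures that $\mathbb P[|X_a^{(t)}-\varnothing^{(t)}|\ge x]=O(e^{-x})$ for sub-Gaussian noise. We prove this up to a transient term.

**Theorem 1.4 (Individual Distances).** *If the noise has exponential decay, then for every agent $a$, every $t\ge0$ and every $x>0$,*
$$\mathbb P\big[|X_a^{(t)}-\varnothing^{(t)}|\ge x\big]\le3e^{-x/(8\kappa)}+\frac{4e^{-t/n}\phi_0}{x^2}.$$
*If the noise is sub-Gaussian and $n$ is large, the first term can be replaced by $2\exp(-c\min\{x^2,x\sqrt{\ln n}\})$, where $c>0$ depends only on the noise.*

### 1.3 Technical Contributions

The analysis in [14] tracks the value of the potential. That value does not reveal whether the potential is spread over all agents or held by one. In the second case it fails to decrease for $nL$ rounds with probability $e^{-\Theta(L)}$, because that agent may not be scheduled. Charging the noise of all these rounds leads to a bound of order $nL$.

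We instead separate the *outliers*, the agents at distance more than $\Theta(\ln n)$ from the average, from the rest. A truncated potential has polylogarithmic increments apart from a small recentering term, and it accounts for $\sigma^2n/2\pm O(\sqrt{nL})$. The outliers account for $\beta^2L^2$.

The factor $\beta$ reflects the cost of creating an outlier. Two agents can drift away by meeting each other repeatedly. Each forced meeting has probability $n^{-\Theta(1)}$, and noise of size $q(u)$ has probability about $e^{-u}$. A total budget of $e^{-L}$ thus buys a displacement of order $\beta L$.

To show that no other behavior does better, we bound the moment generating function of the configuration at test vectors of length about $1/\beta$, which can be of order $\ln n$. The key is Lemma 3.1, which permits a single round to contribute a factor polynomial in $n$.

## 2 Model

**Definition 2.1 (Averaging Dynamic).** The initial vector $X^{(0)}\in\mathbb R^n$ is deterministic. In round $t$, agents $i_t,j_t$ are drawn independently and uniformly from $[n]$, together with two fresh copies $N_{t,1},N_{t,2}$ of $N$. Then
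$$X^{(t)}=W_tX^{(t-1)}+\xi_t,\qquad W_t=I-\tfrac12(e_{i_t}-e_{j_t})(e_{i_t}-e_{j_t})^{\mathsf T},\qquad \xi_t=\tfrac12(N_{t,1}e_{i_t}+N_{t,2}e_{j_t}).$$

Pairs are drawn with replacement, as in [14]. If $i_t=j_t$, the agent receives both noise terms, in agreement with the formula for the running average in [14, Section 4].

**Notation.** The *schedule* is the sequence of pairs, and $\mathcal F_t$ is the history up to round $t$. A vector is *centered* if its entries sum to zero, and $\Pi$ is the orthogonal projection onto centered vectors. The norm $\|\cdot\|$ is Euclidean. We put
$$\rho=1-\frac1n,\qquad \mu_t=\frac{\sigma^2n}2(1-\rho^t),\qquad \nu_t=|N_{t,1}|+|N_{t,2}|,\qquad m_k(y)=\frac1n\sum_ay(a)^k .$$
Constants $c,C>0$ depend only on the noise and may change between occurrences. We assume $n$ is large in terms of the noise, except in Lemma 3.1, Proposition 3.2 and inequality (7), which hold for every $n\ge2$.

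Each $W_t$ is symmetric, doubly stochastic and commutes with $\Pi$. Hence $\bar\phi(t)=\|Y_t+Z_t\|^2$, where
$$Z_0=\Pi X^{(0)},\quad Z_t=W_tZ_{t-1},\qquad\qquad Y_0=0,\quad Y_t=W_tY_{t-1}+\xi_t-\eta_t\mathbf 1,$$
and $\eta_t=(N_{t,1}+N_{t,2})/(2n)$. Thus $Z_t$ carries the initial values and $Y_t$ carries the noise.

For any $y\in\mathbb R^n$ let $G_t(y)=\|W_ty+\xi_t\|^2-\|y\|^2$. Expanding as in [14], and dropping the index $t$ on the right,
$$G_t(y)=-\frac{(y(i)-y(j))^2}2+\frac{(N_1+N_2)(y(i)+y(j))}2+\frac{N_1^2+N_2^2}4+\frac{N_1N_2}2\mathbb 1_{\{i=j\}}.\tag{1}$$
Since $i$ and $j$ are independent,
$$\mathbb EG_t(y)=-\frac{\|\Pi y\|^2}n+\frac{\sigma^2}2,\qquad \operatorname{Var}\Big[\frac{(y(i)-y(j))^2}2\Big]=\frac{m_4(\Pi y)+m_2(\Pi y)^2}2.\tag{2}$$
In particular, $\rho^{-t}\|Z_t\|^2$ is a martingale, and
$$\mathbb E\|Z_t\|^2=\rho^t\phi_0,\qquad \mathbb E\|Y_t\|^2\le\sigma^2n/2.\tag{3}$$

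**Truncating the noise.** Given a level $x$, let $\hat N=N\mathbb 1_{\{|N|\le x\}}$, $N^\flat=\hat N-\mathbb E\hat N$ and $N^\sharp=N-N^\flat$. By linearity $Y_t=Y_t^\flat+Y_t^\sharp$, where the two processes share the schedule and use these two noises. By (3),
$$\mathbb E\|Y_t^\sharp\|^2\le n\,\mathbb E[N^2;|N|>x].\tag{4}$$

## 3 The Sequential Setting: Concentration around the Running Average

This section states the intermediate results and derives Theorem 1.1 from them. The remaining proofs are in Appendix B.

**Lemma 3.1 (One Step Bound).** *Let $f\in\mathbb R^n$ be centered, let $\ell\ge0$, and suppose that $12e^{2\ell}(1+\|f\|_\infty^2)\|f\|^2\le n$. For independent uniform $i,j$,*
$$\mathbb E\exp\Big(\min\{f(i)^2+f(j)^2,\,2\ell\}-2(f(i)-f(j))^2\Big)\le1 .$$

Iterating this bound backwards in time gives the following.

**Proposition 3.2 (Linear Statistics).** *Suppose that $\ln\mathbb Ee^{uN/2}\le\min\{Au^2,\ell\}$ for $|u|\le r$. If $\|\Pi w\|_\infty\le r$ and $12e^{2\ell}(1+Ar^2)A\|w\|^2\le n$, then $\mathbb Ee^{\langle w,Y_t\rangle}\le e^{4A\|w\|^2}$ for all $t$.*

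From here through Proposition 3.6, assume exponential decay. Expanding the exponential series gives
$$\ln\mathbb Ee^{vN}\le\kappa^2v^2\qquad\text{for }|v|\le1/\kappa.\tag{5}$$
Markov's inequality gives $q(u)\le\kappa(u+\ln2)$, and $\sigma>0$ gives $q(\ln n)\ge c$. Therefore
$$c/\ln n\le\beta\le2\kappa.\tag{6}$$
By (5), Proposition 3.2 applies with $A=\kappa^2/4$, $r=1/(2\kappa)$ and $\ell=1/16$. It yields
$$\mathbb Ee^{\langle w,Y_t\rangle}\le e^{\kappa^2\|w\|^2}\qquad\text{whenever }\|w\|_\infty\le1/(4\kappa).\tag{7}$$
Indeed, such $w$ satisfy $\|\Pi w\|_\infty\le r$ and $A\|w\|^2\le n/64$.

Let $K=16\kappa\ln n$, and define
$$\operatorname{Out}(y)=\{a:|y(a)|>K\},\qquad U(y)=\sum_{a\in\operatorname{Out}(y)}|y(a)|,\qquad Q(y)=\sum_a\min\{|y(a)|,K\}^4 .$$
Call $y$ *$\Gamma$-flat* if $U(y)\le8\kappa\Gamma$ and $Q(y)\le C_0(n+\Gamma\ln^4n)$, where $C_0$ is a sufficiently large constant.

**Lemma 3.3 (Flatness).** *For all $t\ge0$ and $\Gamma\ge1$, the vector $Y_t$ is $\Gamma$-flat with probability at least $1-e^{-\Gamma}$.*

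**Lemma 3.4 (Outliers).** *For all $t\ge0$ and $\delta\le1/e$, with probability at least $1-\delta/4$,*
$$\sum_{a\in\operatorname{Out}(Y_t)}Y_t(a)^2\le C(\beta^2L^2+\ln^6n).$$

The truncated potential is $H(y)=\sum_ah(y(a))$, where
$$h(x)=\begin{cases}x^2,&|x|\le2K,\\ 8K^2-(4K-|x|)^2,&2K\le|x|\le4K,\\ 8K^2,&|x|\ge4K.\end{cases}$$
We have $0\le h(x)\le\min\{x^2,8K^2\}$. The derivative $h'$ is $2$-Lipschitz, and $|h'(x)-2x|\le2|x|\mathbb 1_{\{|x|>K\}}$. The change of $H$ in round $s$, before recentering, is
$$J_s=H(W_sY_{s-1}+\xi_s)-H(Y_{s-1}).$$
Put $D_s=J_s-\mathbb E[J_s\mid\mathcal F_{s-1}]$.

**Lemma 3.5 (Decomposition of the Truncated Potential).** *We have $H(Y_s)=\rho H(Y_{s-1})+\sigma^2/2+D_s+R_s$, where:*

*(i) $|R_s|\le\frac Cn\big(1+KU(Y_{s-1})+\nu_sU(Y_s)+\nu_s^2\big)$;*

*(ii) $|D_s|\le32K^2$ and $\mathbb E[D_s^2\mid\mathcal F_{s-1}]\le C(1+Q(Y_{s-1})/n)$;*

*(iii) if $Y_{s-1}$ is $n^{2/3}$-flat and $H(Y_{s-1})\ge\sigma^2n/4$, then $\mathbb E[D_s^2\mid\mathcal F_{s-1}]\ge c$.*

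**Proposition 3.6 (Deviations of the Truncated Potential).**

*(i) For $t\ge0$ and $L\ge1$, with probability at least $1-e^{-L}$ we have $|H(Y_t)-\mu_t|\le C(\sqrt{nL}+L\ln^2n)$.*

*(ii) For $t\ge3n\ln n$ and $1\le L\le\sqrt n$, with probability at least $e^{-CL}$ we have $H(Y_t)\ge\sigma^2n/2+3\sqrt{nL}$.*

The last two lemmas bound the effect of the initial values from above and from below. Neither needs exponential decay.

**Lemma 3.7 (Forgetting the Initial Values).** *For all $t\ge0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\big|\bar\phi(t)-\|Y_t\|^2\big|\le4\rho^t\phi_0/\delta+C\ln(n/\delta).$$

**Lemma 3.8 (Persistence of the Initial Values).** *For every integer $k\ge1$, with probability at least $1-e^{-ck}-2n^{-4/5}$ we have $\|Z_t\|^2\ge8^{-k}\rho^t\phi_0$ for all $t\le n^{6/5}$.*

**Proof of Theorem 1.1.** By (6),
$$L\ln^2n\le\beta^2L^2+\beta^{-2}\ln^4n\le\beta^2L^2+C\ln^6n\le C\Delta.\tag{8}$$

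*Part (i).* We have $0\le\|Y_t\|^2-H(Y_t)\le\sum_{a\in\operatorname{Out}(Y_t)}Y_t(a)^2$. Apply Lemma 3.4, Proposition 3.6(i) with $L+2$, and Lemma 3.7 with $\delta/4$. By (8) and a union bound, with probability at least $1-\delta$,
$$|\bar\phi(t)-\mu_t|\le C\Delta+16\rho^t\phi_0/\delta .$$
Since $|\mu_t-\sigma^2n/2|\le\sigma^2ne^{-t/n}$, the claim follows.

*Part (ii).* We first show that, for some constant $C'$,
$$\mathbb P\big[\|Y_t\|^2\ge\sigma^2n/2+\tfrac32\Delta\big]\ge\delta^{C'}.\tag{9}$$
If $\beta^2L^2\le\sqrt{nL}$, then $L\le\sqrt n$ by (6), and $\frac32\Delta\le3\sqrt{nL}$. So (9) follows from Proposition 3.6(ii).

Now suppose $\beta^2L^2>\sqrt{nL}$. Then $L\ge cn^{1/3}$ and $\beta L\ge n^{1/4}$. Choose $u\in[\ln n,4\ln(n/\delta)]$ with $q(u)\ge\beta u/2$, and put $k=\lceil12L/u\rceil$. Since $u\le8L$, we have $ku\le20L$. In particular $t-k\ge n\ln n$ if the constant in the theorem is large enough.

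Let $y=Y_{t-k}$. By (7) and Proposition 3.6(i), with probability at least $1/2$,
$$|y(1)|,|y(2)|\le K\qquad\text{and}\qquad\|y\|^2\ge\sigma^2n/2-C\sqrt n .$$
Since $\mathbb P[|N|\ge q(u)]\ge e^{-u}$, there is a sign $\epsilon$ with $\mathbb P[\epsilon N\ge q(u)]\ge e^{-u}/2$. Require that each of the last $k$ rounds selects the pair $(1,2)$, and that all $2k$ noises in these rounds satisfy $\epsilon N\ge q(u)$. This event is independent of $y$, and its probability is at least
$$(n^{-2}e^{-2u}/4)^k\ge e^{-5uk}\ge e^{-100L}.$$

On both events, $Y_t=\Pi x$, where $x(a)=y(a)$ for $a\ge3$ and
$$\tfrac12|x(1)+x(2)|\ge\tfrac12kq(u)-K\ge3\beta L-K .$$
Let $\bar y$ be the average of $y(3),\dots,y(n)$, so that $|\bar y|\le2K/(n-2)$. Splitting the sum of squares between $\{1,2\}$ and its complement gives
$$\|Y_t\|^2\ge\sum_{a\ge3}(y(a)-\bar y)^2+\frac{2(n-2)}n\Big(\frac{x(1)+x(2)}2-\bar y\Big)^2\ge\|y\|^2-3K^2+(3\beta L-2K)^2 .$$
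Here $K=o(\beta L)$ and $\sqrt n=o(\beta^2L^2)$. So the right side is at least $\sigma^2n/2+3\beta^2L^2$, which proves (9).

Finally, apply Lemma 3.7 with failure probability $\delta^{C'}/2$. If the constant in the lower bound on $t$ is large enough, the resulting error is $O(L+\ln n)$. By (8) this is $O(\Delta/\ln n)$, and hence at most $\Delta/2$. Thus $\bar\phi(t)\ge\sigma^2n/2+\Delta$ with probability at least $\delta^{C'}/2\ge\delta^{C'+1}$. ∎

## 4 Deviation from the Initial Average

**Proof of Corollary 1.3.** As observed in [14],
$$TSS(t)=\bar\phi(t)+n(\varnothing^{(t)}-\varnothing^{(0)})^2,\qquad\varnothing^{(t)}-\varnothing^{(0)}=\frac1{2n}\sum_{s\le t}(N_{s,1}+N_{s,2}).$$
By the classical central limit theorem, $\varnothing^{(t)}-\varnothing^{(0)}$ converges in distribution to $\sigma\sqrt{\tau/2}\,g$. By Theorem 1.2(i), $\bar\phi(t)/n$ converges in probability to the constant $\sigma^2/2$. Slutsky's theorem completes the proof. ∎

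## 5 The Distribution of the Distances

**Proof of Theorem 1.4.** We have $X_a^{(t)}-\varnothing^{(t)}=Y_t(a)+Z_t(a)$. By (3), $\mathbb P[\|Z_t\|\ge x/2]\le4e^{-t/n}\phi_0/x^2$. Inequality (7) with $w=\pm e_a/(4\kappa)$ gives
$$\mathbb P[|Y_t(a)|\ge x/2]\le2e^{1/16}e^{-x/(8\kappa)},$$
which proves the first claim.

For sub-Gaussian noise there is an $A$ with $\ln\mathbb Ee^{uN/2}\le Au^2$ for all $u$. Take $\ell=\frac14\ln n$ and $r=\sqrt{\ell/A}$. For large $n$, Proposition 3.2 applies to $w=\pm\lambda e_a$ for all $0\le\lambda\le r$. Hence
$$\mathbb P[|Y_t(a)|\ge x/2]\le2\exp(4A\lambda^2-\lambda x/2).$$
With $\lambda=\min\{r,x/(16A)\}$, the exponent is at most $-\lambda x/4$. ∎

## 6 Conclusion and Open Problems

For noise with exponential decay, we have determined the long-run upper tail of the potential around $\sigma^2n/2$, up to constant factors in the deviation and in the exponent. Three questions remain. The first is the longest time range on which Theorem 1.2(ii) holds; we did not optimize the exponent $6/5$. The second is whether equally precise results hold in the synchronous model and with rounding. The third concerns the model with bounded values from [14], where the dynamic is not linear and our decomposition is unavailable.

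## A Auxiliary Claims

Let $S=\sum_sd_s$ be a finite sum of martingale differences, and put $\langle S\rangle=\sum_s\mathbb E[d_s^2\mid\mathcal F_{s-1}]$.

**Theorem A.1 (Freedman [10]).** *If $|d_s|\le B$ for all $s$, then for $v,x>0$,*
$$\mathbb P\big[|S|\ge\sqrt{2vx}+2Bx,\ \langle S\rangle\le v\big]\le2e^{-x}.$$

**Theorem A.2 (von Bahr and Esseen [5]).** *For $1\le p\le2$, we have $\mathbb E|S|^p\le2\sum_s\mathbb E|d_s|^p$.*

**Theorem A.3 (Martingale central limit theorem [12, Section 3.2]).** *Suppose that, along a sequence of such sums with square-integrable terms, $\langle S\rangle$ converges in probability to a constant $v$, and $\sum_s\mathbb E[d_s^2;|d_s|>\varepsilon]\to0$ for every $\varepsilon>0$. Then $S\xrightarrow d\mathcal N(0,v)$.*

We also use two standard facts. The Paley–Zygmund inequality states that $\mathbb P[V\ge\frac12\mathbb EV]\ge(\mathbb EV)^2/(4\mathbb EV^2)$ for $V\ge0$. The unit sphere of $\mathbb R^m$ has a $\frac12$-net of at most $5^m$ points, and $\|y\|\le2\max_v\langle v,y\rangle$ with $v$ ranging over this net [16, Chapter 4].

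## B Missing Proofs

### B.1 Linear Statistics

**Proof of Lemma 3.1.** Put $p=f(i)^2+f(j)^2$ and $b=4f(i)f(j)$. The exponent is at most $\min\{b-p,2\ell\}$.

Let $F$ be the $C^2$ function that equals $e^z$ for $z\le2\ell$ and has second derivative $e^{2\ell}$ for $z\ge2\ell$. Then $F(z)\ge e^{\min\{z,2\ell\}}$ and $F''\le e^{2\ell}$. Taylor's theorem at the point $-p\le0$ gives
$$F(b-p)\le e^{-p}(1+b)+\tfrac12e^{2\ell}b^2 .$$

Let $m=\|f\|^2/n$ and $\alpha=\mathbb E[1-e^{-f(i)^2}]\in[0,1]$. Since $x/(1+x)\le1-e^{-x}\le x$ for $x\ge0$,
$$\frac m{1+\|f\|_\infty^2}\le\alpha\le m .$$
By independence, $\mathbb Ee^{-p}=(1-\alpha)^2\le1-\alpha$ and $\mathbb Eb^2=16m^2$. Since $f$ is centered, Cauchy–Schwarz gives
$$\mathbb E[be^{-p}]=4\Big(\mathbb E\big[f(i)(1-e^{-f(i)^2})\big]\Big)^2\le4m\alpha\le4m^2 .$$
Thus $\mathbb EF(b-p)\le1-\alpha+12e^{2\ell}m^2$. By the hypothesis, $12e^{2\ell}m^2\le m/(1+\|f\|_\infty^2)\le\alpha$. ∎

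**Proof of Proposition 3.2.** Define $w_t=\Pi w$ and $w_{s-1}=W_sw_s$, and put $f_s=\sqrt A\,w_s$. The vector $f_s$ depends only on the pairs chosen after round $s$. Averaging preserves the sum and increases neither norm, so every $f_s$ satisfies the hypothesis of Lemma 3.1.

Unrolling the recursion for $Y_t$ gives
$$\langle w,Y_t\rangle=\frac12\sum_{s=1}^t\big(N_{s,1}w_s(i_s)+N_{s,2}w_s(j_s)\big).$$
Consequently,
$$\mathbb E\big[e^{\langle w,Y_t\rangle}\mid\text{schedule}\big]\le\exp\sum_{s=1}^t\min\{f_s(i_s)^2+f_s(j_s)^2,2\ell\}.$$
On the other hand, the squared differences telescope:
$$\sum_{s=1}^t2(f_s(i_s)-f_s(j_s))^2=4(\|f_t\|^2-\|f_0\|^2)\le4A\|w\|^2 .$$
Therefore
$$\mathbb Ee^{\langle w,Y_t\rangle}\le e^{4A\|w\|^2}\,\mathbb E\prod_{s=1}^t\exp\Big(\min\{f_s(i_s)^2+f_s(j_s)^2,2\ell\}-2(f_s(i_s)-f_s(j_s))^2\Big).$$
Factor $s$ depends only on the pairs of rounds $s,\dots,t$. Integrate out the pairs in the order $1,2,\dots,t$. By Lemma 3.1, each integration contributes a factor of at most $1$. ∎

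### B.2 Bounding the Outliers

**Proof of Lemma 3.3.** There are at most $(2en/m)^m$ vectors $w$ with exactly $m$ nonzero entries, all equal to $\pm1/(4\kappa)$. By (7), each satisfies $\mathbb P[\langle w,Y_t\rangle\ge x]\le e^{m/16-x}$. Take $x=\Gamma+m\ln(2en/m)+m$. Since $\sum_{m\ge1}e^{-15m/16}<1$, with probability at least $1-e^{-\Gamma}$ every nonempty set $B\subseteq[n]$ satisfies
$$\sum_{a\in B}|Y_t(a)|\le4\kappa\Big(\Gamma+|B|\ln\frac{15n}{|B|}\Big).\tag{10}$$

If there are outliers, take $B=\operatorname{Out}(Y_t)$. This gives $U(Y_t)\le4\kappa\Gamma+K|B|/2\le4\kappa\Gamma+U(Y_t)/2$, so $U(Y_t)\le8\kappa\Gamma$.

By (10), the $m$-th largest absolute entry of $Y_t$ is at most $4\kappa(\Gamma/m+\ln(15n/m))$. For $x,z\ge0$ we have $\min\{x+z,K\}^4\le8K^3x+8z^4$. Hence
$$Q(Y_t)\le C\sum_{m=1}^n\Big(\frac{K^3\Gamma}m+\ln^4\frac{15n}m\Big)\le C_0(\Gamma\ln^4n+n).\qquad∎$$

**Proof of Lemma 3.4.** Put $\Gamma=\ln(n/\delta)$ and truncate the noise at level $q(4\Gamma)$. By (4) and Cauchy–Schwarz, $\mathbb E\|Y_t^\sharp\|^2\le Cne^{-2\Gamma}\le Ce^{-\Gamma}$. So $\|Y_t^\sharp\|\le1$ except with probability $Ce^{-\Gamma}$.

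If $E$ is exponential with mean $1$, then $q(E)$ has the law of $|N|$. Thus $|\hat N|$ is stochastically dominated by
$$q(\min\{E,4\Gamma\})\le\beta\max\{E,\ln n\}.$$
Jensen's inequality gives $\mathbb Ee^{\lambda|N^\flat|}\le\mathbb Ee^{2\lambda|\hat N|}$ for $\lambda\ge0$. It follows that
$$\mathbb Ee^{|N^\flat|/(2\kappa)}\le2,\qquad\mathbb Ee^{|N^\flat|/(4\beta)}\le2+\sqrt n\le n .$$

Let $r=1/(8\beta)$. By the first bound and (5), $\ln\mathbb Ee^{uN^\flat/2}\le\kappa^2u^2$ for $|u|\le1/\kappa$. By the second bound and Jensen's inequality,
$$\ln\mathbb Ee^{uN^\flat/2}\le2\beta|u|\ln n\le\tfrac14\ln n\qquad\text{for }|u|\le r .$$
So $N^\flat$ satisfies the assumption of Proposition 3.2 with $A=C\ln n$ and $\ell=\frac14\ln n$.

By (6), $Ar^2=O(\ln^3n)$. For $\|w\|=r$, the remaining condition of that proposition reads $O(\sqrt n\ln^6n)\le n$, which holds for large $n$. Hence every unit vector $v$ satisfies
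$$\mathbb P\big[\langle v,Y_t^\flat\rangle\ge8\beta(3\Gamma+C\ln^3n)\big]\le e^{-3\Gamma}.$$

Let $m=\min\{n,\lfloor\Gamma/\ln n\rfloor\}$. For each set of $m$ coordinates, take a $\frac12$-net of the unit vectors supported on it. These nets have at most $(5n)^m\le e^{2\Gamma}$ points in total. So, except with probability $e^{-\Gamma}$, the restriction of $Y_t^\flat$ to any $m$ coordinates has norm at most $16\beta(3\Gamma+C\ln^3n)$.

By Lemma 3.3, except with probability $e^{-\Gamma}$, we have $|\operatorname{Out}(Y_t)|\le8\kappa\Gamma/K=\Gamma/(2\ln n)$, and hence $|\operatorname{Out}(Y_t)|\le m$. The restriction of $Y_t$ to its outliers then has norm at most
$$1+16\beta(3\Gamma+C\ln^3n)\le C(\beta L+\ln^3n).$$
The total failure probability is at most $Ce^{-\Gamma}=C\delta/n\le\delta/4$. ∎

### B.3 The Truncated Potential

**Proof of Lemma 3.5.** Condition on $\mathcal F_{s-1}$, write $y=Y_{s-1}$, and let
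$$\zeta=\max\{|y(i_s)|,|y(j_s)|,|N_{s,1}|,|N_{s,2}|\}.$$
Before recentering, only the entries $i_s$ and $j_s$ change. Their old and new absolute values are at most $2\zeta$. Hence $|J_s|\le16\min\{\zeta,K\}^2$, which proves (ii).

Let $\hat y$ be $y$ with its outliers replaced by $0$. If $\zeta\le K$, then $J_s=G_s(\hat y)$. In all cases, $|J_s|+|G_s(\hat y)|\le C(K^2+\nu_s^2)$. An outlier is selected with probability at most $2U(y)/(Kn)$, independently of the noise, and $\mathbb P[|N|>K]\le2n^{-16}$. Using Cauchy–Schwarz on the event of large noise, we get
$$\mathbb E|J_s-G_s(\hat y)|^p\le\frac Cn\big(1+K^{2p-1}U(y)\big)\qquad\text{for }p=1,2.\tag{11}$$
Since $y$ is centered, $|\sum_a\hat y(a)|\le\min\{U(y),nK\}$. Therefore
$$0\le H(y)-\|\Pi\hat y\|^2\le8K^2|\operatorname{Out}(y)|+\frac1n\Big(\sum_a\hat y(a)\Big)^2\le9KU(y).\tag{12}$$
Combining (2), (11) and (12),
$$\Big|\mathbb EJ_s+\frac{H(y)}n-\frac{\sigma^2}2\Big|\le\frac Cn(1+KU(y)).$$

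To finish (i), we bound the effect of recentering. The vector before recentering is $Y_s+\eta_s\mathbf 1$. Since $Y_s$ is centered,
$$\Big|\sum_ah'(Y_s(a))\Big|=\Big|\sum_a\big(h'(Y_s(a))-2Y_s(a)\big)\Big|\le2U(Y_s).$$
As $h'$ is $2$-Lipschitz,
$$|H(Y_s+\eta_s\mathbf 1)-H(Y_s)|\le2|\eta_s|U(Y_s)+n\eta_s^2\le\frac{\nu_sU(Y_s)+\nu_s^2}n .$$

For (iii), average $G_s(\hat y)$ over the noise, which can only decrease its variance. By (1), (2) and (12),
$$\operatorname{Var}G_s(\hat y)\ge m_2(\Pi\hat y)^2\ge(\sigma^2/4-o(1))^2 .$$
By (11), $\mathbb E|J_s-G_s(\hat y)|^2=o(1)$. Hence $\operatorname{Var}J_s\ge c$. ∎

**Proof of Proposition 3.6.** Let $t_0=\max\{0,t-\lceil2n\ln n\rceil\}$, let $\mathcal I=(t_0,t]$, and put $S=\sum_{s\in\mathcal I}\rho^{t-s}D_s$. If $t_0=0$, then $H(Y_{t_0})=0$. Otherwise $\rho^{t-t_0}\le n^{-2}$, while $H\le8nK^2$ always. In either case, iterating Lemma 3.5 gives
$$|H(Y_t)-\mu_t-S|\le C+\sum_{s\in\mathcal I}\rho^{t-s}|R_s| .$$

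For $1\le\Gamma\le n$, let $\mathcal G_\Gamma$ be the event that

- $Y_s$ is $\Gamma$-flat for all $s\in[t_0,t]$,
- $\nu_s\le\kappa\Gamma$ for all $s\in\mathcal I$, and
- $\sum_{s\in\mathcal I}\rho^{t-s}\nu_s\le3\kappa n$.

We have $\mathbb Ee^{\nu_s/\kappa}\le4$. By independence and Jensen's inequality, $\mathbb E\exp(\sum_s\rho^{t-s}\nu_s/\kappa)\le4^n$. Markov's inequality and Lemma 3.3 now give $\mathbb P[\mathcal G_\Gamma^c]\le n^2e^{-\Gamma}$. On $\mathcal G_\Gamma$, Lemma 3.5 yields
$$|H(Y_t)-\mu_t-S|\le C\Gamma\ln n,\qquad\langle S\rangle\le C(n+\Gamma\ln^4n).\tag{13}$$

*Part (i).* If $L>n/2$, the claim follows from $H\le8nK^2$. Otherwise take $\Gamma=L+3\ln n$, and apply Theorem A.1 with $B=32K^2$ and $x=L+2$. Except with probability $e^{-L}(1/n+2e^{-2})\le e^{-L}$,
$$|H(Y_t)-\mu_t|\le C\big(\sqrt{nL}+\Gamma\ln^2n\big)\le C\big(\sqrt{nL}+L\ln^2n\big).$$

*Part (ii).* Call $y$ *regular* if it is $n^{2/3}$-flat and $H(y)\ge\sigma^2n/4$. Here $t_0\ge n$, so $\mu_s\ge0.3\sigma^2n$ for all $s\ge t_0$. By part (i) and Lemma 3.3, all $Y_s$ with $s\in[t_0,t]$ are regular except with probability $n^2e^{-n^{2/3}}$.

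Let $D_s'=D_s$ if $Y_{s-1}$ is regular, and let $D_s'$ be a fresh uniform sign otherwise. By Lemma 3.5, these are martingale differences bounded by $32K^2$, with conditional variances in $[c,C]$. Put $S'=\sum_{s\in\mathcal I}\rho^{t-s}D_s'$.

For $|x|\le1$ we have $1+x+x^2/3\le e^x\le1+x+x^2$. Also $n/3\le\sum_{s\in\mathcal I}\rho^{2(t-s)}\le n$. So there are constants $c_1\le1\le C_1$ such that, for $0<\lambda\le1/(64K^2)$,
$$\mathbb Ee^{\lambda S'}\ge e^{c_1\lambda^2n},\qquad\mathbb Ee^{2\lambda S'}\le e^{C_1\lambda^2n}.$$
Take $\lambda=(5/c_1)\sqrt{L/n}$, which is admissible because $L\le\sqrt n$. Put $p=\frac14e^{-C_1\lambda^2n}\ge e^{-CL}$. By the Paley–Zygmund inequality, with probability at least $p$,
$$S'\ge c_1\lambda n-(\ln2)/\lambda\ge4\sqrt{nL}.$$

Now choose $\Gamma=\ln(4n^2/p)=O(L+\ln n)$. The events $\mathcal G_\Gamma^c$ and $\{S\ne S'\}$ each have probability at most $p/4$. Both $\Gamma\ln n$ and $\sigma^2n/2-\mu_t$ are $o(\sqrt{nL})$. By (13), the claimed bound holds with probability at least $p/2$. ∎

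### B.4 The Initial Values

**Proof of Lemma 3.7.** We must bound $\|Z_t\|^2+2|\langle Y_t,Z_t\rangle|$. Let $B_s=W_t\cdots W_{s+1}$. This matrix is doubly stochastic and depends only on the pairs chosen after round $s$. For every centered $z$,
$$\mathbb E[\langle Y_t,z\rangle^2\mid\text{schedule}]=\frac{\sigma^2}4\sum_{s=1}^t\big(\langle B_se_{i_s},z\rangle^2+\langle B_se_{j_s},z\rangle^2\big).\tag{14}$$

Put $T=\lceil n\ln(8n/\delta)\rceil$. By Cauchy–Schwarz, the rounds $s\le t-T$ contribute to the sum at most $\|z\|^2$ times
$$\sum_{s\le t-T}\big(\|\Pi B_se_{i_s}\|^2+\|\Pi B_se_{j_s}\|^2\big).$$
By (3), this quantity has mean at most $2n\rho^T\le\delta/4$. So it is at most $1$ except with probability $\delta/4$.

By Jensen's inequality, the remaining rounds contribute at most $\|z\|^2\max_a\Theta_a$, where
$$\Theta_a=\sum_{s>t-T}\big(B_s(a,i_s)+B_s(a,j_s)\big).$$
Expose the pairs backwards in time. Given the later pairs, the two entries in each summand are independent, lie in $[0,1]$ and have mean $1/n$. Hence $\mathbb Ee^{\Theta_a}\le e^{4T/n}$. It follows that $\max_a\Theta_a\le4T/n+\ln(4n/\delta)$ except with probability $\delta/4$.

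Thus there is an event $\mathcal E$, determined by the schedule and of probability at least $1-\delta/2$, on which (14) is at most $\Lambda\|z\|^2$ for all centered $z$, with $\Lambda=C\ln(n/\delta)$. The vector $Z_t$ is also determined by the schedule, so
$$\mathbb E\big[\|Z_t\|^2+\mathbb 1_{\mathcal E}\langle Y_t,Z_t\rangle^2/\Lambda\big]\le2\rho^t\phi_0 .$$
Apply Markov's inequality with failure probability $\delta/2$, and use $2|\langle Y_t,Z_t\rangle|\le\Lambda+\langle Y_t,Z_t\rangle^2/\Lambda$. ∎

**Proof of Lemma 3.8.** By scaling we may assume $\phi_0=1$. Let $T=\lfloor n^{6/5}\rfloor$, and define
$$M_t=\rho^{-t}\|Z_t\|^2,\qquad V_t=\sum_a|Z_t(a)|^{5/2},\qquad v_t=\rho^{-5t/4}\,\mathbb EV_t,\qquad b=\mathbb EM_T^{5/4}.$$
Since $M$ is a martingale, $\mathbb EM_t^{5/4}\le b<\infty$ for $t\le T$.

*A moment bound.* We use the inequality
$$|x+z|^{5/2}\le|x|^{5/2}+|z|^{5/2}+C\big(|x|^{3/2}|z|+|x||z|^{3/2}\big).$$
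With the independence of the two agents and Jensen's inequality, it gives
$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le\Big(1-\frac{2-2^{-1/2}}n\Big)V_t+C\Big(\frac{\|Z_t\|^2}n\Big)^{5/4}.$$
Since $2-2^{-1/2}>\frac54+\frac1{30}$, we get $v_{t+1}\le(1-\frac1{30n})v_t+Cn^{-5/4}b$ for $t<T$. As $v_0\le1$,
$$v_t\le\Big(1-\frac1{30n}\Big)^t+Cn^{-1/4}b .$$
The increment $M_{t+1}-M_t$ is $-\frac12\rho^{-t-1}(Z_t(i_{t+1})-Z_t(j_{t+1}))^2$ minus its conditional mean. Hence $\mathbb E|M_{t+1}-M_t|^{5/4}\le Cv_t/n$. By Theorem A.2,
$$b\le C+\frac Cn\sum_{t<T}v_t\le C+Cn^{-1/20}b .$$
So $b\le C$ for large $n$, uniformly in the initial vector.

*Few halvings.* Let $\tau_0=0$, and let $\tau_{k+1}$ be the first time after $\tau_k$ at which $M\le M_{\tau_k}/2$. Optional stopping and Hölder's inequality give
$$1=\mathbb EM_{\min\{\tau_1,T\}}\le\tfrac12+b^{4/5}\,\mathbb P[\tau_1>T]^{1/5}.$$
Thus $\mathbb P[\tau_1>T]\ge c$ from every nonzero centered initial vector. By the strong Markov property,
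$$\mathbb P[\tau_k\le T,\ M_{\tau_k}>0]\le(1-c)^k .$$

*No large jumps.* A round with $i\ne j$ reduces $\|z\|^2$ by $\langle z,d\rangle^2$, where $d=(e_i-e_j)/\sqrt2$. Vectors $d,d'$ from different unordered pairs satisfy $|\langle d,d'\rangle|\le\frac12$, so $\langle z,d\rangle^2+\langle z,d'\rangle^2\le\frac32\|z\|^2$. Hence at most one unordered pair removes more than three quarters of $\|z\|^2$.

Except with probability $2T/n^2\le2n^{-4/5}$, we therefore have $M_{t+1}\ge M_t/4$ for all $t<T$. On this event $M$ stays positive, and it loses a factor of at most $8$ between consecutive halving times. If also $\tau_k>T$, then $\min_{t\le T}M_t\ge8^{-k}$. ∎

### B.5 Proof of Theorem 1.2

*Part (i).* By (3), $\mathbb E\|Z_t\|^2=o(n)$. Truncate the noise at a large fixed level $x$. Since $t/n\to\infty$, Theorem 1.1(i) with zero initial values gives $\|Y_t^\flat\|^2/n\to\operatorname{Var}(N^\flat)/2$ in probability. As $x\to\infty$, this limit tends to $\sigma^2/2$, and by (4), $\mathbb E\|Y_t^\sharp\|^2/n\to0$ uniformly in $n$ and $t$. The triangle inequality for $\|Y_t^\flat+Y_t^\sharp+Z_t\|$ proves the claim.

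*Part (ii).* For $t\le n^{6/5}$ we have $\rho^t=(1-o(1))e^{-t/n}$. The assumption on $t$ thus gives $\rho^t\phi_0/n\to\infty$. By Lemma 3.8, $\|Z_t\|^2/n\to\infty$ in probability. By (3), $\|Y_t\|^2/n$ is bounded in probability. Now use $\sqrt{\bar\phi(t)}\ge\|Z_t\|-\|Y_t\|$.

*Part (iii).* Here $\rho^t(n+\phi_0)=o(\sqrt n)$. By Lemma 3.7, it suffices to prove the limit theorem for $(\|Y_t\|^2-\mu_t)/\sqrt n$. Below, limits involving $Y_s$ are taken as $n\to\infty$ and $s/n\to\infty$.

*Step 1: uniform integrability.* For bounded noise, (7) shows that every moment of $Y_s(a)$ is bounded uniformly in $n,s,a$.

For general noise, condition on the schedule. Then $Y_s(a)$ is a linear combination of independent noises, with coefficients $\gamma_k$ say. Its conditional fourth moment is at most $3\,\mathbb EN^4\,(\sum_k\gamma_k^2)^2$. The factor $(\sum_k\gamma_k^2)^2$ is at most the conditional fourth moment of $Y_s(a)$ under uniform $\pm1$ noise. Hence $\mathbb EY_s(a)^4\le C\,\mathbb EN^4$ with an absolute constant $C$.

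Applying this to $N^\sharp$ shows that $\mathbb E(Y_s(a)-Y_s^\flat(a))^4\to0$ uniformly as the truncation level grows. So the variables $Y_s(a)^4$, and with them $m_4(Y_s)$, are uniformly integrable. Since $m_2^2\le m_4$, part (i) now gives $m_2(Y_s)\to\sigma^2/2$ in mean square.

*Step 2: the empirical fourth moment.* We claim that
$$m_4(Y_s)\to\frac{15\sigma^4+2\,\mathbb EN^4}{28}\qquad\text{in mean}.\tag{15}$$
By Step 1 we may assume that the noise is bounded. Write $y=Y_{s-1}$ and $m_k=m_k(y)$, and consider the change of $\sum_ay(a)^4$ in round $s$. This change has a bounded second moment.

Up to an error from the case $i_s=j_s$, the update of the two agents has conditional mean
$$\tfrac18\,\mathbb E\big[(y(i_s)+y(j_s)+N)^4\mid\mathcal F_{s-1}\big]-2m_4=-\tfrac74m_4+\tfrac18\big(6m_2^2+12\sigma^2m_2+\mathbb EN^4\big).$$
Recentering contributes $-4\eta_s\sum_ay(a)^3$, which has conditional mean zero, plus a further error. Both errors have expected absolute value $O(1/n)$, because $\mathbb P[i_s=j_s]=1/n$, $|\eta_s|\le C/n$ and all moments are bounded. Therefore
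$$m_4(Y_s)=\Big(1-\frac7{4n}\Big)m_4+\frac{6m_2^2+12\sigma^2m_2+\mathbb EN^4}{8n}+\frac{d_s}n+\varepsilon_s,$$
where the $d_s$ are martingale differences with $\mathbb Ed_s^2\le C$, and $\mathbb E|\varepsilon_s|\le C/n^2$.

Unroll this recursion. The martingale terms have total variance $O(1/n)$, and the errors contribute $O(1/n)$ in mean. Rounds before $s/2$ have vanishing total weight. Inserting $m_2\to\sigma^2/2$ for the other rounds gives the limit $\frac1{14}(\frac{15}2\sigma^4+\mathbb EN^4)$, which is (15).

*Step 3: the martingale.* We have $\|Y_s\|^2=\|Y_{s-1}\|^2+G_s(Y_{s-1})-n\eta_s^2$. Both $n\eta_s^2$ and the last term of (1) have expected absolute value $O(1/n)$. Let $\chi_s$ be the sum of the first three terms of (1) at $y=Y_{s-1}$, minus its conditional mean. Then
$$\mathbb E\Big|\|Y_t\|^2-\mu_t-\sum_{s=1}^t\rho^{t-s}\chi_s\Big|\le C .$$

The three terms are conditionally uncorrelated, since $\mathbb EN=0$ and $Y_{s-1}$ is centered. By (2),
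$$\mathbb E[\chi_s^2\mid\mathcal F_{s-1}]=\frac{m_4+m_2^2}2+\sigma^2m_2+\frac{\mathbb EN^4-\sigma^4}8 .$$
This has bounded mean, and by Steps 1 and 2 it converges in mean to $(43\sigma^4+9\,\mathbb EN^4)/56$. Moreover $\frac1n\sum_s\rho^{2(t-s)}\to\frac12$, and rounds $s\le t/2$ contribute $o(1)$ to this sum. Thus the sum $S=n^{-1/2}\sum_s\rho^{t-s}\chi_s$ satisfies
$$\langle S\rangle\to\frac{43\sigma^4+9\,\mathbb EN^4}{112}\qquad\text{in mean}.$$
By (1) and Step 1, the variables $\chi_s^2$ are uniformly integrable, which gives the remaining condition of Theorem A.3. That theorem completes the proof. ∎
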